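# Dynamic Range Versus Number of Measurements for the Interval-Passing Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The interval-passing algorithm (IPA) reconstructs a non-negative $k$-sparse signal of length $n$ from noise-free measurements. Ravanmehr *et al.* extended it from binary to non-negative matrices. We determine how many measurements this extension can save. Let the nonzero entries of the matrix lie in $[1,R]$, write $R=(n/k)^\beta$, and count convergence to the signal as success. For all $n\ge 2k$ and $R\ge1$, the least number of measurements with which the IPA can succeed on half of all supports of size $k$ is $\Theta\big(k+k\ln(n/k)/\ln(2+\beta)\big)$. It is $(1+o(1))\,k\ln(n/k)/\ln\beta$ when $k,\beta\to\infty$ and $\ln\beta=o(\ln(n/k))$. The lower bound allows any such matrix and any number of iterations, and it holds even if only the support is sought. Hence weights polynomial in $n/k$ save at most a constant factor. As $n/k\to\infty$, the IPA can work with $O(k)$ measurements if and only if $R$ is at least exponential in a fixed positive power of $n/k$. This last statement also holds when every $k$-sparse signal must be recovered.**

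***Index Terms*—Compressed sensing, dynamic range, interval-passing algorithm, lower bounds, stopping sets.**

## I. Introduction

In compressed sensing [1], a signal $\mathbf x\in\mathbb R^n$ with at most $k$ nonzero entries has to be found from $m\ll n$ measurements $\mathbf y=A\mathbf x$. Linear programming (LP) does this with few measurements, and message passing offers a cheaper alternative. For non-negative signals, one of the simplest message-passing methods is the interval-passing algorithm (IPA), which repeatedly tightens a lower and an upper bound on each entry. It goes back to the counter braids decoder of Lu *et al.* [2]. Chandar *et al.* [3] proved that it recovers all non-negative $k$-sparse signals from a binary matrix with $O(k\ln(n/k))$ rows. Krishnan *et al.* [4] related its failures to stopping sets, and spatially coupled binary designs were studied in [5], [6].

Ravanmehr *et al.* [7] generalized the IPA to matrices with arbitrary non-negative entries. Their analysis treats binary matrices, and it leaves open what the weights can gain. Yakimenka and Rosnes [8] characterized the failing sets and proved that exact recovery after finitely many iterations depends only on the zero pattern of $A$. However, weights can make the estimate converge to the signal without ever reaching it. A criterion with a tolerance, such as the one in the simulations of [7], can count this as success. We know of no earlier lower bound for this notion of success that covers all weighted matrices, apart from the bounds of order $k$ that apply to every algorithm.

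In this paper, we show that the gain is governed by the dynamic range $R$, the ratio between the largest and the smallest nonzero entry. For $n\ge2k$, the best matrix for a random support has
$$
m=\Theta\left(k+\frac{k\ln(n/k)}{\ln\left(2+\log_{n/k}R\right)}\right)
$$
rows, with absolute implied constants. We also find the leading constant when $k$ and $\log_{n/k}R$ are large and the second term dominates.

The main part of the work is the lower bound. Success of the IPA yields a certificate vector, and the support is nearly determined by the orders of magnitude of the measurements of this vector. This resembles the tropical group testing model of Wang *et al.* [9]. Counting these orders of magnitude directly loses about $\ln k$ nats per measurement, which leaves only $m=\Omega(k)$ when $k$ is a power of $n$. We avoid the loss in two steps. First, we record the orders of magnitude only modulo a small number, which reduces the problem to a binary graph. Second, we describe a peeling process on this graph by a sampling argument, without describing its order.

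Section II fixes the notation and the success criteria. Section III proves the lower bound, and Section IV gives the constructions. Section V combines them and compares the IPA with LP. Section VI discusses the limits of the results.

## II. Preliminaries

### A. Notation

Throughout, $n\ge 2k\ge 2$, and $A=(a_{cv})$ is a non-negative $m\times n$ matrix with no zero column. Its Tanner graph joins the variable node $v\in V$ to the measurement node $c\in C$ when $a_{cv}>0$. We write $\mathcal N(\cdot)$ for the neighborhood of a node or of a set. A *stopping set* is a nonempty $T\subseteq V$ such that no measurement node has exactly one neighbor in $T$.

We say that $A$ has *range at most $R$* if its nonzero entries lie in $[1,R]$. Multiplying $A$ by a positive constant does not affect the IPA, so this normalization loses nothing. Put
$$
d=\ln\frac nk,\qquad \beta=\frac{\ln R}{d},\qquad \tau=1+\frac{d}{\ln(2+\beta)} .
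$$
Entropy is denoted by $\mathbb H$ and measured in nats. We often use the fact that a set of size $N$ has at most $(eN/j)^j$ subsets of size at most $j$, for $0<j\le N$.

### B. The Interval-Passing Algorithm

Let $\mathbf x\ge0$ and $\mathbf y=A\mathbf x$. Starting from $\mu^{(0)}=0$, the IPA computes
$$
M^{(l)}_w=\min_{c\in\mathcal N(w)}\frac{y_c-\sum_{u\ne w}a_{cu}\mu^{(l)}_u}{a_{cw}},\qquad
\mu^{(l+1)}_v=\max\Big\{0,\ \max_{c\in\mathcal N(v)}\frac{y_c-\sum_{w\ne v}a_{cw}M^{(l)}_w}{a_{cv}}\Big\}.
$$
Its estimate is $\mu^{(l)}$. One round here corresponds to two iterations in [7]. The errors $\xi^{(l)}=\mathbf x-\mu^{(l)}$ and $\zeta^{(l)}=M^{(l)}-\mathbf x$ satisfy $\xi^{(0)}=\mathbf x$ and
$$
\zeta^{(l)}_w=\min_{c\in\mathcal N(w)}\sum_{u\ne w}\frac{a_{cu}}{a_{cw}}\xi^{(l)}_u,\qquad
\xi^{(l+1)}_v=\min\Big\{x_v,\ \min_{c\in\mathcal N(v)}\sum_{w\ne v}\frac{a_{cw}}{a_{cv}}\zeta^{(l)}_w\Big\}. \tag{1}
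$$
These maps are monotone and continuous, and $\xi^{(1)}\le\xi^{(0)}$. Hence the errors are non-negative and decrease to limits $\xi,\zeta$, which satisfy (1) without superscripts.

*Example 1:* Let $A=\begin{pmatrix}1&2\\2&1\end{pmatrix}$ and $\mathbf x=(1,0)^t$. Then $\xi_1^{(l)}=4^{-l}$. On the binary matrix with the same zero pattern, $\xi_1^{(l)}=1$ for every $l$.

### C. Success Criteria and Known Results

**Definition 1:** A set $S\subseteq V$ is *recoverable* if $\mu^{(l)}\to\mathbf x$ for every $\mathbf x\ge0$ with support $S$. It is *detectable* if, for some $\mathbf x\ge 0$ with support $S$ and some $l$, the estimate $\mu^{(l)}$ has support $S$. Let $m^*(n,k,R)$ be the least number of rows of a matrix of range at most $R$ for which at least half of the $k$-subsets of $V$ are recoverable.

Every recoverable set is detectable. We prove lower bounds for detection and upper bounds for recovery. The constructions use two published results.

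**Fact 1** [3, Section IV]: For $n\ge2k$, there is a binary matrix with $O(k\ln(n/k))$ rows for which every set of size at most $k$ is recoverable.

**Fact 2** [10, Theorem 1.1 with $\ell=1$]: For every $\gamma\in(0,1)$ there is an integer $r$ with the following property. For each sufficiently large $m$ there is a distribution on binary columns of length $m$ and weight at most $r$ such that $\lfloor\gamma m\rfloor$ independent columns contain no stopping set, with probability tending to $1$ as $m\to\infty$.

In [10], the density $\gamma$ may be any number below the orientability threshold of random $r$-uniform hypergraphs. This threshold tends to $1$ as $r\to\infty$.

## III. Analysis of Arbitrary Matrices

In this section, $A$ is any matrix of range at most $R$ that has a detectable $k$-set. We bound the number of such sets by giving each of them a short description.

### A. A Certificate of Success

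For $\mathbf z\ge0$, let $F_w(\mathbf z)=\min_{c\in\mathcal N(w)}(A\mathbf z)_c/a_{cw}$. The first lemma uses a Collatz–Wielandt argument of the kind familiar from nonlinear Perron–Frobenius theory [11].

**Lemma 1:** *If $S$ is a detectable $k$-set, then $m\ge k$. Moreover, there is $\mathbf z\ge0$ with support $S$ such that each $v\in S$ has a neighbor $c(v)$ with*
$$
\sum_{w\notin S}a_{c(v)w}F_w(\mathbf z)<a_{c(v)v}\,z_v . \tag{2}
$$

*Proof:* Let $\mathbf x$ be a signal whose support $S$ is detected. If $m<k$, the columns in $S$ are dependent. Moving from $\mathbf x$ along a dependency gives $\mathbf x'\ge0$ with $A\mathbf x'=A\mathbf x$ and $x'_v=0$ for some $v\in S$. The IPA runs identically on the two signals, so $\mu_v^{(l)}\le x'_v=0$ for all $l$, a contradiction.

For $\mathbf z\in\mathbb R_{\ge0}^S$ and $v\in S$, define
$$
\Phi_v(\mathbf z)=\min_{c\in\mathcal N(v)}\sum_{w\notin S}\frac{a_{cw}}{a_{cv}}F_w(\mathbf z).
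$$
The map $\Phi$ is continuous, monotone and positively homogeneous. The vector $\xi^{(l)}$ vanishes outside $S$, so $\zeta_w^{(l)}=F_w(\xi^{(l)})$ for $w\notin S$. Thus (1) gives $\xi^{(l+1)}\ge\min\{\mathbf x,\Phi(\xi^{(l)})\}$ on $S$.

No nonzero $\mathbf z\ge0$ satisfies $\mathbf z\le\Phi(\mathbf z)$. Otherwise, scale it so that $\mathbf z\le\mathbf x$ with equality at some $v\in S$. Induction gives $\xi^{(l)}\ge\mathbf z$, and hence $\mu_v^{(l)}=0$ for all $l$, contrary to detection.

For $0<\eta<1$, Brouwer's theorem gives a fixed point $\mathbf z^\eta$ of $\mathbf z\mapsto\min\{\mathbf x,\Phi(\mathbf z)+\eta\mathbf x\}$ in the box $\eta\mathbf x\le\mathbf z\le\mathbf x$. Suppose that every $\mathbf z^\eta$ agrees with $\mathbf x$ in some coordinate of $S$. Then a limit point as $\eta\to0$ is a nonzero solution of $\mathbf z\le\Phi(\mathbf z)$, which is impossible. So for some $\eta$ we have $\mathbf z^\eta=\Phi(\mathbf z^\eta)+\eta\mathbf x$, and (2) follows. ∎

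### B. Reduction to a Binary Graph

Fix a real $B>1$ and put $Q=\lfloor\log_BR\rfloor+1$. Each edge has a *level* $\alpha_{cw}=\lfloor\log_Ba_{cw}\rfloor\in\{0,\dots,Q-1\}$. Let $[j]\in\{0,\dots,Q-1\}$ denote the residue of $j$ modulo $Q$.

**Definition 2:** For $\lambda\in\mathbb Z_Q^C$, the bipartite graph $G_\lambda$ has the $nQ$ variable nodes $(w,r)\in V\times\mathbb Z_Q$ and two checks $c^0,c^1$ for each $c\in C$. The neighbors of $(w,r)$ are

- the checks $c^0$ with $c\in\mathcal N(w)$, and
- the checks $c^1$ with $c\in\mathcal N(w)$ and $[\lambda_c-r]<\alpha_{cw}$.

A *slot* is a triple $\sigma=(c,r,\alpha)$ with $c\in C$, $r\in\mathbb Z_Q$ and $\alpha\in\{0,\dots,Q-1\}$. For a set $U$ of variable nodes of $G_\lambda$, let
$$
K_\sigma(U)=\{w\in\mathcal N(c):\ \alpha_{cw}=\alpha,\ \ \mathcal N((w,r))\subseteq\mathcal N(U)\text{ in }G_\lambda\}.
$$

The set $K_\sigma(U)$ can be computed from $\lambda$ and $\mathcal N(U)$ alone. The next lemma shows that some slot always gives a list with few false candidates.

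**Lemma 2:** *For every detectable $k$-set $S$, there are $\lambda$ and residues $(r_v)_{v\in S}$ with the following property. For every nonempty $T\subseteq S$, with $\tilde T=\{(v,r_v):v\in T\}$, some set $K_\sigma(\tilde T)$ contains a node of $T$ and fewer than $B^3$ nodes outside $S$.*

*Proof:* Take $\mathbf z$ from Lemma 1. Put $b_v=\lfloor\log_Bz_v\rfloor$ and $r_v=[b_v]$. For $c\in\mathcal N(S)$, put
$$
p_c=\max_{u\in S\cap\mathcal N(c)}(\alpha_{cu}+b_u),\qquad\lambda_c=[p_c],
$$
and let $\lambda_c=0$ for the other $c$. Given $T$, choose $v\in T$ with the least $b_v$, and let $\sigma=(c(v),r_v,\alpha_{c(v)v})$. Clearly $v\in K_\sigma(\tilde T)$.

Let $w\in K_\sigma(\tilde T)\setminus S$ and $c\in\mathcal N(w)$. We claim that
$$
p_c\ge b_v+\alpha_{cw}. \tag{3}
$$
Since $c^0\in\mathcal N(\tilde T)$, the node $c$ has a neighbor in $T$, so $p_c\ge b_v$. Therefore $p_c-b_v\ge[\lambda_c-r_v]$, which proves (3) if $[\lambda_c-r_v]\ge\alpha_{cw}$.

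In the other case, $c^1$ is adjacent to $(w,r_v)$, and hence to $(u,r_u)$ for some $u\in T$. Then
$$
p_c-b_u\ge\alpha_{cu}>[\lambda_c-r_u]=[p_c-b_u].
$$
An integer that exceeds its own residue is at least $Q$. Thus $p_c\ge b_u+Q>b_v+\alpha_{cw}$, and (3) holds again.

Now $(A\mathbf z)_c\ge B^{p_c}$ and $a_{cw}<B^{\alpha_{cw}+1}$, so (3) yields $F_w(\mathbf z)>B^{b_v-1}>z_v/B^2$. Also $a_{c(v)w}>a_{c(v)v}/B$, because these two edges have the same level. Each such $w$ therefore contributes more than $B^{-3}a_{c(v)v}z_v$ to the left side of (2). Hence there are fewer than $B^3$ of them. ∎

### C. Describing a Support

Fix an ordering of the $mQ^2$ slots. For each detectable $k$-set $S$, fix $\lambda$ and $(r_v)$ as in Lemma 2. We remove the nodes of $S$ in steps, starting from $T_1=S$.

At step $j$, the *list* of the slot $\sigma$ is $K^j_\sigma=K_\sigma(\tilde T_j)\setminus(S\setminus T_j)$, sorted by index. Lists can only shrink as $j$ grows. A slot is *ripe* if its list contains a node of $T_j$ and fewer than $B^3$ nodes outside $S$. By Lemma 2, there is a ripe slot as long as $T_j\neq\emptyset$. Let $\sigma_j$ be the first one, and put $T_{j+1}=T_j\setminus K^j_{\sigma_j}$. There are at most $k$ steps, and no slot is used twice.

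The concatenation of the lists $K^1_{\sigma_1},K^2_{\sigma_2},\dots$ has length at most $2B^3k$ and contains each node of $S$ exactly once. This orders $S$, and hence $\tilde S$. We say that each check in $Y=\mathcal N(\tilde S)$ is *owned* by its last neighbor in $\tilde S$, and we write $O_u$ for the set of checks owned by $u$.

The *hint* $X$ records

1. the unordered set of used slots, each with the length of its list when it was used;
2. the positions of the nodes of $S$ in the concatenation;
3. the residues of these nodes, in order.

**Lemma 3:** *The hint takes at most $\exp(3k\ln Q+6k\ln B+5m)$ values. There is a deterministic procedure that, given $\lambda$, $X$ and $Y$, outputs the elements of $\tilde S$ in order, provided that it is told $O_u$ after each output $u$.*

*Proof:* There are at most $(emQ^2/k)^k$ sets of used slots. Their lengths, taken in the fixed order of slots, are determined by their partial sums, so they have at most $(2eB^3)^k$ possibilities. The same bound holds for the positions, and there are $Q^k$ sequences of residues. The count follows from $k\ln(em/k)\le m$ and $2k\ln(2e)\le4m$.

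Suppose that the procedure has reproduced the steps before step $j$. Since $T_j$ is a final segment of the order, $\mathcal N(\tilde T_j)$ is obtained from $Y$ by deleting the sets $O_u$ received so far. So the procedure can compute every list $K_\sigma^j$.

It then selects the first unused slot of the hint whose list has the recorded length. The slot $\sigma_j$ qualifies. If $\sigma_i$ with $i>j$ also qualifies, then $K^j_{\sigma_i}=K^i_{\sigma_i}$, because lists only shrink. In that case $\sigma_i$ is already ripe at step $j$, so it comes after $\sigma_j$ in the fixed ordering. Thus the procedure selects $\sigma_j$, and items 2 and 3 give the elements removed at this step. ∎

### D. The Cost of Ownership

Naming the owner of every check could cost about $2m\ln k$ nats. We show that the cost is far smaller once a random sample of $\tilde S$ has been revealed. The argument is of the leave-one-out type used in learning theory [12]. It also uses a version of the classical fact that an acyclic orientation is determined by its out-degrees.

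Let $S$ be uniformly distributed over the detectable $k$-sets. Then $\lambda$, $X$, $Y$ and the sets $O_u$ are random variables.

**Lemma 4:** *For every integer $L\ge1$, there are a random variable $W$ and probability distributions $P(\,\cdot\mid\lambda,W,u)$ on sets of checks such that*
$$
\mathbb H(W\mid\lambda)+\mathbb E\sum_{u\in\tilde S}\ln\frac1{P(O_u\mid\lambda,W,u)}\le\frac kL\ln\frac{eLnQ}{k}+10m\ln(eL). \tag{4}
$$

*Proof:* Let $s=\lceil k/L\rceil$. Draw $u_1,\dots,u_s$ from $\tilde S$ uniformly without replacement, and let $W$ be the unordered set $\{(u_i,O_{u_i}):i<s\}$. We first show that
$$
\mathbb H(O_{u_1},\dots,O_{u_s}\mid\lambda,u_1,\dots,u_s)\le\Delta:=\frac{2ms}{k}\ln\frac{ek}{s}+s\ln\Big(e\Big(1+\frac{2m}s\Big)\Big). \tag{5}
$$

Let $Z=O_{u_1}\cup\dots\cup O_{u_s}$. Each of the $2m$ checks lies in $Z$ with probability at most $s/k$. The binary entropy of $p$ is at most $p\ln(e/p)$, which increases on $(0,1]$. Hence $\mathbb H(Z)$ is at most the first term of $\Delta$.

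Given $\lambda$, the sample and $Z$, the sets $O_{u_i}$ are determined by their sizes. To see this, note that each check of $Z$ is assigned to its last neighbor in the sample. Suppose that two orderings of the sample produce the same sizes, and let $\pi(u)$ be the rank of $u$ in the first ordering. The sum
$$
\sum_{c\in Z}\pi(\text{owner of }c)=\sum_i\pi(u_i)\,|O_{u_i}|
$$
has the same value for both assignments. The first assignment uniquely maximizes every term on the left, so the two assignments coincide. There are at most $\binom{2m+s}{s}$ vectors of sizes, and (5) follows.

The same argument applies to the unordered sample of size $s-1<k/L$. Therefore
$$
\mathbb H(W\mid\lambda)\le\ln\binom{nQ}{s-1}+\Delta\le\frac kL\ln\frac{eLnQ}k+\Delta .
$$

By the chain rule and (5), and since conditioning reduces entropy,
$$
\sum_{i=1}^s\mathbb H\big(O_{u_i}\mid\lambda,u_1,\dots,u_s,(O_{u_j})_{j\ne i}\big)\le\Delta .
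$$
The terms are equal by exchangeability. The last one equals $\mathbb H(O_{u_s}\mid\lambda,W,u_s)$, because the order in which the elements of $W$ were drawn is uniform given $(\lambda,W,u_s,O_{u_s})$. So this entropy is at most $\Delta/s$.

If $u$ occurs in $W$, let $P(\,\cdot\mid\lambda,W,u)$ be the point mass at its recorded set. Otherwise, let it be the conditional law of $O_{u_s}$ given $\lambda$, $W$ and $u_s=u$, chosen arbitrarily if this event has probability zero. Given $S$ and $W$, the node $u_s$ is uniform over the $k-s+1$ elements of $\tilde S$ that do not occur in $W$. Hence the expectation in (4) is at most $(k-s+1)\Delta/s$.

The two terms involving $\Delta$ add up to at most $2k\Delta/s$. Finally, $k/s\le L$ and $k\le m$ give
$$
\frac{k\Delta}{s}\le2m\ln(eL)+k\ln(eL)+k\ln\Big(1+\frac{2m}k\Big)\le5m\ln(eL).\qquad∎
$$

**Theorem 1:** *Let $A$ be an $m\times n$ matrix of range at most $R$ with $D\ge1$ detectable $k$-sets. Then $m\ge k$, and for every integer $L\ge1$,*
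$$
\ln D\le(m+4k)\ln(1+\beta)+\frac{7kd}{L}+18\,m\ln(eL). \tag{6}
$$

*Proof:* Lemma 1 gives $m\ge k$. Take $B=e^{d/L}$, so that $Q\le L(1+\beta)$.

Fix values of $\lambda,W,X,Y$. Run the procedure of Lemma 3, answering each request for $O_u$ by a draw from $P(\,\cdot\mid\lambda,W,u)$, and stop if the procedure cannot continue. Each $S$ compatible with the fixed values is produced with probability at least $\prod_{u\in\tilde S}P(O_u\mid\lambda,W,u)$. These products therefore sum to at most $1$. By Gibbs' inequality, $\mathbb H(S\mid\lambda,W,X,Y)$ is at most the expectation in (4).

Lemmas 3 and 4 now give
$$
\begin{aligned}
\ln D=\mathbb H(S)&\le\mathbb H(\lambda)+\mathbb H(X)+\mathbb H(Y)+\mathbb H(W\mid\lambda)+\mathbb H(S\mid\lambda,W,X,Y)\\
&\le m\ln Q+\Big(3k\ln Q+\frac{6kd}L+5m\Big)+2m+\frac kL\ln\frac{eLnQ}k+10m\ln(eL).
\end{aligned}
$$
The term $\frac kL\ln\frac{eLnQ}k$ is at most $kd/L+k\ln Q+m$. Also $(m+4k)\ln Q\le(m+4k)\ln(1+\beta)+5m\ln L$. Since $8m+5m\ln L\le 8m\ln(eL)$, we obtain (6). ∎

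## IV. Constructions

### A. A Block for One Nonzero Entry

Our building block is close to the single-infection codes of [9]. We use an antichain and add an all-one row, so that the IPA itself can do the decoding.

**Lemma 5:** *Let $N,q\ge2$ be integers, let $B=4N$, and let $t$ be the least positive integer with $q^{t-1}\ge tN$. There is a matrix $(g_{iv})$ with rows $0,\dots,t$, with $N$ columns, and with entries in $\{0,1,B,\dots,B^{q-2}\}$, such that row $0$ is all ones and every ordered pair $v\ne w$ has a row $i$ with*
$$
g_{iw}\ge1\quad\text{and}\quad g_{iv}\le g_{iw}/B. \tag{7}
$$
*Moreover, $t\le\log_qN+O(\ln(2+\log_qN))$.*

*Proof:* The coordinate sums of the words in $\{0,\dots,q-1\}^t$ take at most $tq$ values, so some $N$ words have the same sum. Of any two such words, each exceeds the other in some coordinate. Use these words as columns, replace each symbol $j\ge1$ by $B^{j-1}$, and add row $0$. For the last claim, the defining inequality holds whenever $t-1-\log_2t\ge\log_qN$. ∎

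### B. Random Supports

We place one block on each row of a sparse binary matrix. This use of bins and peeling is standard, for example in group testing [13].

**Theorem 2:** *Let $H$ be a binary matrix with no zero column and with row weights at most $N$, where $N\ge2$. Put $q=\lfloor\ln R/\ln(4N)\rfloor+2$. Form $A$ by replacing each row of $H$ with the $t+1$ rows of Lemma 5, giving distinct columns of the block to the nodes of that row and zeros to all other nodes. Then $A$ has range at most $R$, and every set that contains no stopping set of $H$ is recoverable.*

*Proof:* The range is at most $B^{q-2}\le R$. Let the support of $\mathbf x$ contain no stopping set of $H$, and suppose that the limiting error $\xi$ has nonempty support $T$. Since $T$ lies in the support of $\mathbf x$, some row of $H$ meets $T$ in exactly one node $v$.

For every other node $w$ of that row, (1) and (7) give $\zeta_w\le\xi_v/B$. Row $0$ of the block then gives $\xi_v\le N\xi_v/B<\xi_v$, a contradiction. ∎

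**Lemma 6:** *There is a binary matrix $H$ with $n$ nonzero columns, at most $6k$ rows and row weights at most $\lceil n/k\rceil$, for which at least half of the $k$-sets contain no stopping set. For fixed $\delta>0$ and $k\to\infty$, there is such a matrix with at most $(1+\delta)k$ rows and row weights $O_\delta(n/k)$, for which this fraction is $1-o(1)$.*

*Proof:* We draw the columns independently, bound the probability that $k$ given columns contain a stopping set, and fix a matrix by averaging. We then split each row into rows of weight at most $N$. If the column weights are at most $r$, splitting adds at most $rn/N$ rows, and it creates no stopping set.

For the first claim, let each column choose one uniform row from each of two groups of $2k$ rows. The columns are then edges of a bipartite multigraph, and a stopping set contains a cycle. Among $k$ edges, the expected number of cycles is at most $\sum_{j\ge1}k^{2j}(2k)^{-2j}=1/3$. Take $N=\lceil n/k\rceil$.

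For the second claim, use Fact 2 with $1/\gamma=1+\delta/3$ and $\lceil k/\gamma\rceil$ rows, and take $N=\lceil3rn/(\delta k)\rceil$. ∎

### C. All Supports

To handle every support, we use additional weights to make one error dominate the others in some bin. The random choice at several scales follows the construction of selective families in [14].

**Theorem 3:** *For all $n\ge2k$ and $R\ge1$, there is a matrix of range at most $R$ with $O(k\tau^2)$ rows for which every set of size at most $k$ is recoverable.*

*Proof:* Let $q=\lfloor\min\{n/k,\sqrt\beta/2\}\rfloor$. If $q<256$, then $d$ or $\beta$ is bounded by an absolute constant. In that case $d=O(\tau)$, and Fact 1 suffices. Assume now that $q\ge256$, so that $1\le d/\ln q=O(\tau)$. Put $N=\lfloor(n/k)^3\rfloor$ and $B=4N\le(n/k)^4$.

*Choice of bins.* A *bin* is a set of variable nodes, each with a height $h_u\in\{0,\dots,q-1\}$. Let $T\subseteq V$ and $b\in\mathbb Z^T$. The bin *separates* $(T,b)$ if

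- it has at most $N$ nodes,
- it meets $T$, and
- no two of the numbers $h_u+b_u$, for nodes $u\in T$ in the bin, differ by $0$ or $\pm1$ modulo $q$.

This depends on $b$ only modulo $q$.

Consider a scale $J=k/2^i\ge\max\{1,k/d\}$, with $i\ge0$ an integer. Draw a bin by including each node independently with probability $\min\{1,q^{1/4}/J\}$ and choosing independent uniform heights. Its expected size is at most $d(n/k)^{5/4}\le(n/k)^2$. If $J/2<|T|\le J$, the three requirements fail with probabilities at most
$$
q^{-1},\qquad \exp(-q^{1/4}/2),\qquad \tfrac32q^{-1/2},
$$
respectively. For $q\ge256$, these add up to at most $q^{-1/4}$.

There are at most $(enq/J)^J\le e^{3Jd}$ pairs $(T,b\bmod q)$ at this scale. By a union bound, some family of $\lceil13Jd/\ln q\rceil$ bins contains a separating bin for each pair. Take these families at all scales, and discard the bins with more than $N$ nodes. This leaves $O(kd/\ln q)$ bins, and every $(T,b)$ with $k/d<|T|\le k$ is separated by one of them.

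*The matrix.* Put $\theta=B^q$. On each bin, place the block of Lemma 5, with the column of the node $u$ multiplied by $\theta^{h_u}$. If $k\ge d$, append the matrix of Fact 1 for sparsity $\lfloor k/d\rfloor$, which has $O(k)$ rows. If $k<d$, every single node already lies in a bin, so in both cases no column is zero. The matrix has $O(k\tau^2)$ rows, and its range is at most $B^{q^2}\le(n/k)^{4q^2}\le R$.

*Convergence.* Suppose that the limiting error $\xi$ of a $k$-sparse signal has nonempty support $T$. If $|T|\le k/d$, run the IPA on the appended binary matrix alone, with $\xi$ as the signal. Deleting rows can only increase the minima in (1), so the error of this run stays equal to $\xi$. This contradicts Fact 1.

Otherwise, let $b_u=\lfloor\log_\theta\xi_u\rfloor$ for $u\in T$, and take a bin that separates $(T,b)$. Let $v$ maximize $h_u+b_u$ among the nodes of $T$ in this bin, and write $z_u=\theta^{h_u}\xi_u$. The maximum exceeds all the other values by at least $2$, so $z_u\le z_v/\theta$ for every $u\ne v$ in the bin. For each $w\ne v$ in the bin, (1) and the row given by (7) yield
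$$
\theta^{h_w}\zeta_w\le\frac{z_v}B+NB^{q-2}\,\frac{z_v}\theta\le\frac{2z_v}B .
$$
Row $0$ then gives $z_v\le2Nz_v/B=z_v/2$, a contradiction. ∎

## V. The Trade-Off and a Comparison With LP

**Theorem 4:** *For all $n\ge2k$ and $R=(n/k)^\beta\ge1$,*
$$
m^*(n,k,R)=\Theta\Big(k+\frac{k\ln(n/k)}{\ln(2+\beta)}\Big),
$$
*with absolute implied constants. Suppose further that $k\to\infty$, $\beta\to\infty$ and $\ln\beta=o(\ln(n/k))$, and fix $\delta\in(0,1)$. Then the following hold for matrices of range at most $R$.*

1. *Some matrix with at most $(1+\delta)k\ln(n/k)/\ln\beta$ rows makes a fraction $1-o(1)$ of the $k$-sets recoverable.*
2. *Every matrix with at most $(1-\delta)k\ln(n/k)/\ln\beta$ rows makes at most a fraction $(k/n)^{(\delta-o(1))k}$ of the $k$-sets detectable.*

*Proof:* We have $\binom nk\ge e^{kd}$. If half of the $k$-sets are detectable, Theorem 1 with $L=14$ gives $m\ge k$ and
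$$
kd/2\le5m\ln(1+\beta)+67m .
$$
Hence $m=\Omega(k\tau)$.

For the upper bound, apply Theorem 2 to the first matrix of Lemma 6. Here $\ln(4N)\le4d$, so $q\ge\max\{2,1+\beta/4\}$ and $\ln q\ge\frac13\ln(2+\beta)$. By Lemma 5, the number of rows is at most $6k(t+1)=O(k\tau)$.

In the asymptotic regime, $d/\ln\beta\to\infty$. Apply Theorem 2 to the second matrix of Lemma 6, with $\delta/2$ in place of $\delta$. Then $\ln N\sim d$ and $\ln q\sim\ln\beta$, so $t+1\le(1+o(1))d/\ln\beta$. This proves item 1.

For item 2, take $L=\lceil\ln\beta\rceil$ in (6). This gives
$$
\ln D\le(1+o(1))\,m\ln\beta+o(kd)\le(1-\delta+o(1))\,kd.\qquad∎
$$

**Corollary 1:** *Let $n/k\to\infty$. Matrices of range at most $R$ with $O(k)$ rows can make half of the $k$-sets recoverable if and only if eventually $R\ge\exp((n/k)^\gamma)$ for some fixed $\gamma>0$. The same condition is necessary and sufficient for making all sets of size at most $k$ recoverable.*

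*Proof:* By Theorems 3 and 4, each property is equivalent to $\tau=O(1)$. This means that $\ln(2+\beta)=\Omega(d)$, which is the stated condition because $\ln R=\beta d$. ∎

At the other end, bounded $\beta$ gives $m^*=\Theta(k\ln(n/k))$, the order already attained by binary matrices in [3]. This covers the weights drawn uniformly from $(0,1)$ in [7] whenever $m\le n$ and $k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Indeed, their range is at most $n^3$ with probability at least $1-1/n$. In contrast, polynomial weights are enough for LP to work with $O(k)$ measurements.

**Corollary 2:** *Let $R=\lceil n/k\rceil^2$. Every matrix of range at most $R$ for which half of the $k$-sets are detectable has $\Omega(k\ln(n/k))$ rows. There is a matrix of range at most $R$ with at most $18k$ rows such that, for at least half of the $k$-sets, LP recovers every non-negative signal with that support.*

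*Proof:* Since $\beta\le4$, the first claim follows from the proof of Theorem 4.

The second claim uses the standard moment-curve argument [15]. Take the first matrix $H$ of Lemma 6, and replace each row by three rows with entries $1,i,i^2$ on its $i$th node. Let the support $S$ of $\mathbf x$ contain no stopping set of $H$. Let $\mathbf x'\ge0$ have the same measurements, and put $T=\{v\in S:x'_v\ne x_v\}$. The difference $\mathbf z=\mathbf x'-\mathbf x$ is non-negative outside $T$.

If $T\ne\emptyset$, some row of $H$ meets $T$ in just one node, say its $j$th. On this row, $\sum_i(i-j)^2z_i=0$ forces $z_i=0$ for $i\neq j$. Then $\sum_iz_i=0$ forces $z_j=0$, a contradiction. So $T=\emptyset$ and $\mathbf z\ge0$, and $A\mathbf z=0$ gives $\mathbf z=0$. Thus $\mathbf x$ is the only feasible point of the LP with non-negativity constraints. ∎

## VI. Conclusion and Discussion

For random supports, we determined up to absolute constants how many measurements the non-negative weights of [7] can save, at every sparsity $k\le n/2$ and every dynamic range. In the asymptotic regime of Theorem 4, the best matrices let the IPA extract $(1+o(1))\ln\log_{n/k}R$ nats about the support from each measurement. To leading order, this is the information in the exponent of a weight written in base $n/k$. The lower bound places no limit on the precision of the weights, so a finer choice of weights within a given range cannot improve on it.

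Several questions remain. For recovery of all $k$-sparse signals, our bounds are $\Omega(k\tau)$ and $O(k\min\{\tau^2,d\})$. They agree when $\beta$ or $\tau$ is bounded, and we have not closed the gap in between. We have also not determined the leading constant outside the regime of Theorem 4. Finally, our constructions assume noise-free measurements and exact arithmetic, and we prove their convergence without bounding the number of iterations.
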